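# Chaos and Universality in a Solvable High-Dimensional Model of GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-time behavior of the single-layer GAN of Wang, Hu and Lu, whose training in high dimensions is described by an ordinary differential equation (ODE). Earlier analyses found fixed points and limit cycles. We prove that the smallest instance of the model, with one feature, Gaussian data and a quadratic loss, has a Lorenz attractor for an open set of parameters. On an open subset, the stochastic algorithm reaches this attractor from a random initialization in $O(n\log n)$ steps and is unpredictable from then on. We also prove that no finite list of phases can describe the model. For any diffeomorphism of a closed manifold, there are nearly Gaussian data and a nearly quadratic loss for which training settles on an invariant manifold whose return map approximates that diffeomorphism. This happens at arbitrarily small learning rates and is caused by the gradient noise: on the same problem, the noiseless descent/ascent flow converges.

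## 1 Introduction

A generative adversarial network (GAN) [1] is trained by letting two players follow opposing stochastic gradients of one objective. Nothing forces this process to converge, and a basic question is what it can do instead.

For vanishing learning rates, much is known about local stability [2, 3] and about cycles [4, 5]. Wang, Hu and Lu [6] introduced a model in which the gradient noise survives in the limit. As the dimension $n$ grows, the overlaps between the weights follow an ODE that contains a noise term. They identified four outcomes: success, failure, mode collapse, and oscillation on a limit cycle. They also showed that noise can stabilize training. Bond and Doğan [7, 8] extended the ODE and its stability analysis to multi-feature discriminators and mismatched second moments. These analyses are local. They do not decide whether the list of outcomes is complete.

Chaos is known in other learning games. It has been observed numerically for replicator dynamics [9] and proved for fictitious play [10]. Cheung and Piliouras [11] proved volume expansion for discrete-time learning in bilinear zero-sum games, and suggested that GAN training may be chaotic. The closest result to ours is that of Andrade, Frongillo and Piliouras [12], who construct matrix games whose replicator dynamics approximate any given flow or embed the Lorenz system. To our knowledge, no strange attractor has been established for a GAN.

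We make two contributions.

* **The basic example of [6] is chaotic.** With finite regularization, its ODE has a Lorenz attractor for an open set of parameters (Theorem 1). The finite-$n$ algorithm finds this attractor from a random initialization, and its trajectory then has positive entropy (Theorem 2).
* **Gradient noise can produce arbitrary dynamics.** Small changes to the loss and the data make training reproduce any prescribed diffeomorphism, to any accuracy. Deleting the noise term restores convergence (Theorem 3). Thus the mechanism that stabilizes training in [6] can also make it arbitrarily complicated.

Our proofs draw on several earlier ideas. The noise term goes back to the study of online learning [13]; see [14] for a general theory. Theorem 1 uses the normal form of a symmetric triple-zero bifurcation [15] and the computer-assisted theorem of Capiński, Turaev and Zgliczyński [16] on that normal form. The finite-$n$ analysis adapts the volume lemma of Bowen and Ruelle [18] and the saddle-escape argument of [19]. Theorem 3 follows the approach of realizing dynamics on invariant manifolds [20], and uses Nash's embedding theorem as Tao [21] does for potential wells. It does not depend on computer assistance.

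Section 2 gives the model. Section 3 presents the results on chaos, and Section 4 the result on universality. Section 5 concludes. Complete proofs are in the Supplementary Materials.

## 2 Formulations

**Model for the real data.** A real sample is $y=Uc+\sqrt\eta\,a$. Here $U\in\mathbb R^{n\times d}$ has orthonormal columns, $a\sim\mathcal N(0,I_n)$, and $c\in\mathbb R^d$ is an independent latent vector.

**The GAN model.** A fake sample is $\tilde y=v\tilde c+\sqrt\eta\,\tilde a$, with independent $\tilde c\sim\mathcal N(0,\tilde\Lambda)$ and $\tilde a\sim\mathcal N(0,I_n)$. The generator $v\in\mathbb R^n$ minimizes, and the discriminator $w\in\mathbb R^n$ maximizes,
$$
\mathbb E F(y^\top w)-\mathbb E F(\tilde y^\top w)-\tfrac\lambda2H(|w|^2)+\tfrac\lambda2H(|v|^2),\qquad H(x)=\log\cosh(x-1).
$$
The loss $F$ is an even polynomial, and $f=F'$. This is the model of [6] with equal noise levels and one active generator feature.

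**The training algorithm.** The vectors $v_0,w_0$ are independent $\mathcal N(0,I_n/n)$. Each step uses a fresh real sample $y$ and two fresh fake samples $\tilde y,\tilde y'$:
$$
\begin{aligned}
w_{k+1}&=w_k+\tfrac{\tau}{n}\big[yf(y^\top w_k)-\tilde yf(\tilde y^\top w_k)-\lambda H'(|w_k|^2)w_k\big],\\
v_{k+1}&=v_k+\tfrac{\tilde\tau}{n}\big[w_k\tilde c'f(\tilde y'^\top w_k)-\lambda H'(|v_k|^2)v_k\big].
\end{aligned}\tag{1}
$$

**Example 1.** Take $F(x)=x^2/2$ and $c\sim\mathcal N(0,\Lambda I_d)$. This is Example 1 of [6], before the limit $\lambda\to\infty$ is taken. When $d=1$, the generator can represent the data distribution exactly.

## 3 Chaotic Dynamics of the GAN

**Definition 1.** The *macroscopic state* is
$$M=(P,q,r,S,z)=(U^\top v,\ U^\top w,\ v^\top w,\ |v|^2,\ |w|^2).$$
It is *admissible* if
$$\Gamma=\begin{bmatrix}S-|P|^2&r-P^\top q\\ r-P^\top q&z-|q|^2\end{bmatrix}$$
is positive definite.

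In the time $t=k/n$, the limiting ODE of [6] is
$$
\begin{aligned}
\dot P&=\tilde\tau\,(q\tilde g-\lambda H'(S)P),\\
\dot q&=\tau\,(g-P\tilde g+hq),\\
\dot r&=\tau\,(P^\top g-S\tilde g+hr)+\tilde\tau\,(z\tilde g-\lambda H'(S)r),\\
\dot S&=2\tilde\tau\,(r\tilde g-\lambda H'(S)S),\\
\dot z&=2\tau\,(q^\top g-r\tilde g+hz)+\tau^2b.
\end{aligned}\tag{2}
$$
Let $\xi=c^\top q+\sqrt{\eta z}\,e$ and $\tilde\xi=\tilde cr+\sqrt{\eta z}\,e$, where $e\sim\mathcal N(0,1)$. The coefficients, as derived in the supplement of [6], are
$$
\begin{gathered}
g=\mathbb E\,cf(\xi),\qquad \tilde g=\mathbb E\,\tilde cf(\tilde\xi),\\
h=\eta\,\mathbb E[f'(\xi)-f'(\tilde\xi)]-\lambda H'(z),\qquad b=\eta\,\mathbb E[f(\xi)^2+f(\tilde\xi)^2].
\end{gathered}
$$
The term $\tau^2b$ is the effect of gradient noise. Without it, (2) describes the descent/ascent flow of the population objective.

We write $\varphi_t$ for the flow of (2). It commutes with $(P,q)\mapsto(-P,-q)$ and with $(q,r)\mapsto(-q,-r)$. We denote by $\mathcal A'$ the image of a set $\mathcal A$ under the second symmetry, which is the sign change $w\mapsto-w$.

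### 3.1 Macroscopic dynamics

**Definition 2.** A compact invariant set is *attracting* if it attracts a neighborhood of itself uniformly. It is *pseudohyperbolic* if it has a continuous invariant splitting $E^s\oplus E^{cu}$ such that, for some $C,c>0$ and all $t\ge0$,
$$
\|D\varphi_t|_{E^s}\|\le Ce^{-ct},\quad
\|D\varphi_t|_{E^s}\|\,\|(D\varphi_t|_{E^{cu}})^{-1}\|\le Ce^{-ct},\quad
|\det D\varphi_t|_{E^{cu}}|\ge C^{-1}e^{ct}.
$$

Every orbit in a pseudohyperbolic set has a positive Lyapunov exponent.

We use *Lorenz attractor* in the sense of the geometric model of Afraimovich, Bykov and Shilnikov [17], as formulated in [16, §1.2]. There is a pseudohyperbolic trapping region with $\dim E^{cu}=2$. It contains a saddle $O$ with a one-dimensional unstable manifold, and a cross-section that is cut in two by the stable manifold of $O$ and met by every orbit not tending to $O$. These conditions persist under $C^1$-small perturbations. By the attractor we mean the maximal invariant set of the region. It contains a transitive set that includes $O$, has dense periodic orbits, and has positive topological entropy.

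**Theorem 1.** *Consider Example 1 with $d=1$, and fix any $\lambda>0$. For a nonempty open set of parameters $(\tau,\tilde\tau,\eta,\Lambda,\tilde\Lambda)$, the ODE (2) has a three-dimensional locally invariant manifold that carries a Lorenz attractor $\mathcal A$. The set $\mathcal A$ consists of admissible states, and it is attracting and pseudohyperbolic in $\mathbb R^5$.*

The saddle $O$ has $P=q=0$ and $r\neq0$: the two players are correlated with each other but not with the data. We exhibit parameters at which the Jacobian at $O$ has three zero eigenvalues. One such point is
$$(\lambda,\tau,\tilde\tau,\eta,\Lambda,\tilde\Lambda)\approx(1.458,\ 5.349,\ 9.637,\ 0.475,\ 3.405,\ 1).$$
Near it, a rescaling turns (2) into a small perturbation of the Shimizu–Morioka system, with freely adjustable coefficients. Section S-I gives the computation.

### 3.2 Dynamics from a random initialization

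The random initialization lies close to an invariant line of (2), so a limit theorem on bounded time intervals cannot say where training goes. The next definition concerns the algorithm (1) itself, over much longer times.

**Definition 3.** Training *settles on* $\mathcal A$ if there are $C,c>0$ such that, with $k_0=n\lceil C\log n\rceil$,
$$
\max_{k_0\le k\le \exp(n^c)}\operatorname{dist}(M_k,\mathcal A\cup\mathcal A')\longrightarrow0\quad\text{in probability}.
$$
It is moreover *unpredictable* if there are $\delta,c',C'>0$ with the following property. Let $T_n\ge C'\log n$ satisfy $k_0+nT_n\le\exp(n^c)$, and let $\mathcal F_n$ be any deterministic family of at most $e^{c'T_n}$ sequences of states. Then
$$
\mathbb P\Big(\exists\,(m_k)\in\mathcal F_n:\ \max_{k_0\le k\le k_0+nT_n}|M_k-m_k|\le\delta\Big)\longrightarrow0 .
$$

A trajectory that follows a fixed point or a periodic orbit is covered by a bounded number of sequences. An unpredictable one needs exponentially many.

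**Theorem 2.** *For a nonempty open subset of the parameters in Theorem 1, training settles on the Lorenz attractor and is unpredictable. This subset contains points with $\tilde\tau/\tau$ arbitrarily small.*

The proof shows that the players become correlated with each other before either detects the data. The state then follows the subspace $P=q=0$ to the saddle $O$, which belongs to the attractor. Once it is there, volume expansion spreads the randomness of the initialization over exponentially many trajectories. See Sections S-II and S-III.

## 4 Universality of the ODE for the Macroscopic States

The parameters in Theorem 1 are special, and the attractor we construct there is small. The next result allows any signal strength, any noise level and arbitrarily small learning rates.

**Theorem 3.** *Fix $\Lambda,\tilde\Lambda,\eta>0$ and $\lambda>\tilde\Lambda/\tanh1$. Fix any sufficiently large ratio $\tilde\tau/\tau$, and then any sufficiently small $\tau>0$.*

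*Let $\Psi$ be a smooth diffeomorphism of a closed manifold $\Sigma$, let $m\ge1$, and let $\epsilon_0>0$. There are a dimension $d$, a loss $F(x)=x^2/2+\delta x^N$ with $0<\delta<\epsilon_0$, and a law of $c$ whose density relative to $\mathcal N(0,\Lambda I_d)$ lies in $[1-\epsilon_0,1+\epsilon_0]$, such that the following hold.*

*(a) The ODE (2) has an attracting set $\mathcal A$ consisting of two invariant $C^m$ manifolds, exchanged by $(P,q)\mapsto(-P,-q)$. Each has a global cross-section diffeomorphic to $\Sigma$, on which the return map is $\epsilon_0$-close to $\Psi$ in $C^m$.*

*(b) Training settles on $\mathcal A$. If $\Psi$ is an Anosov diffeomorphism, training is unpredictable.*

*(c) If the term $\tau^2b$ is deleted, the solution of (2) from the same random initialization converges to a fixed point, with probability tending to one.*

Every property of diffeomorphisms that survives small perturbations therefore occurs in training. For example, taking products of hyperbolic toral automorphisms gives attractors with any prescribed number of positive Lyapunov exponents.

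The mechanism is as follows. For isotropic data, the generator locks onto one direction $u$ in the feature space, and all directions are equally good. A small change in the latent moments makes $u$ drift on the sphere according to
$$
\dot u\ \propto\ \nabla W_1+W_3\nabla W_2, \tag{3}
$$
where $W_1,W_2,W_3$ are arbitrary even polynomials. We control $W_3$ through moments that enter the gradient noise $b$ but do not enter the population objective. Fields of the form (3) turn out to contain the suspension of every diffeomorphism. Section S-IV gives the proof.

## 5 Conclusion

Fixed points and limit cycles do not exhaust the behavior of the solvable GAN. Its simplest instance has a Lorenz attractor that training finds from a random start. With several data features, gradient noise can turn a convergent problem into an approximate copy of any smooth dynamical system.

Our results keep $\lambda$ finite, as in the algorithm. They do not decide whether the reduced ODE of [6] at $\lambda=\infty$ is chaotic. We also give no estimate of the size of the chaotic parameter region. In Theorem 3 the motion on the attractor is slow, and $d$ and $N$ depend on the target.

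---

# Supplementary Materials

Section S-I proves Theorem 1. Section S-II transfers information from the ODE to the algorithm. Sections S-III and S-IV prove Theorems 2 and 3. In estimates, $c$ and $C$ are positive constants that may change from line to line.

Besides the center manifold theorem, we use the following results.

**Lorenz attractor** [16, Theorem 3]. There are $\beta_1,\beta_2>0$ for which the Shimizu–Morioka system
$$
X'=Y,\qquad Y'=X-\beta_1Y-XZ,\qquad Z'=-\beta_2Z+X^2 \tag{S-1}
$$
has a Lorenz attractor, with its saddle at the origin.

**Persistence** [22]. A compact invariant manifold whose normal contraction rate exceeds $m$ times its tangential rates persists under $C^m$-small perturbations as a nearby attracting $C^m$ manifold. It depends on parameters in a $C^m$ way. The same holds locally for normally attracting manifolds of fixed points in slow–fast systems.

**Pseudo-orbits** [23]. An $\epsilon$-pseudo-orbit is a sequence with $|x_{j+1}-\varphi_1(x_j)|\le\epsilon$. A point is *chain recurrent* if it lies on a periodic $\epsilon$-pseudo-orbit for every $\epsilon>0$. In a compact trapping region, the chain recurrent set is invariant, contains all $\omega$-limit sets, and is upper semicontinuous under perturbation. Given a neighborhood of an attracting set and a compact subset of its basin, pseudo-orbits from that subset with small enough $\epsilon$ enter the neighborhood in bounded time and stay there.

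## S-I Proof of Theorem 1

For Example 1 we have $g=\Lambda q$, $\tilde g=\tilde\Lambda r$, $h=-\lambda H'(z)$ and $b=\eta(\Lambda|q|^2+\tilde\Lambda r^2+2\eta z)$. Put
$$
\alpha=\tilde\tau/\tau,\quad \kappa=\lambda/\tilde\Lambda,\quad\gamma=\Lambda/\tilde\Lambda,\quad\theta=\tau\eta/2,\quad\mu=\tau\eta^2/\tilde\Lambda .
$$
For fixed $\lambda$, this change of parameters is a diffeomorphism of $(0,\infty)^5$. Use the time $\tau\tilde\Lambda t$, and rename $(\sqrt\alpha\,q,\sqrt\alpha\,r,\alpha z)$ as $(q,r,z)$. For $d=1$, the ODE becomes
$$
\begin{aligned}
\dot P&=rq-A(S)P,\\
\dot q&=(\gamma-L(z))q-rP,\\
\dot r&=(z-L(z)-S-A(S))\,r+\gamma Pq,\\
\dot S&=2(r^2-SA(S)),\\
\dot z&=2z(\mu-L(z))+2\vartheta r^2+2(\theta+1)\gamma q^2,
\end{aligned}\tag{S-2}
$$
where $\vartheta=\theta-1$, $A(S)=\alpha\kappa\tanh(S-1)$ and $L(z)=\kappa\tanh(z/\alpha-1)$.

### A fixed point with three zero eigenvalues

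Fix $\zeta\ge3$. For $A_0$ near $2$, let $\alpha,\kappa>0$ be the unique solution of
$$
\alpha\kappa\tanh1=A_0,\qquad \alpha\zeta-\kappa\tanh(\zeta-1)=2+A_0. \tag{S-3}
$$
Set $z_*=\alpha\zeta$, $r_*=\sqrt{2A_0}$ and $\mu=L(z_*)-\vartheta r_*^2/z_*$. Then $O=(0,0,r_*,2,z_*)$ is a fixed point for all $\gamma$ and $\theta$. It is admissible because $2z_*>r_*^2$.

The free parameters are $(A_0,\gamma,\vartheta)$. Write $\ell=L'(z_*)$, and define the *degenerate point* by
$$
A_0=2,\qquad\gamma=z_*-2=L(z_*)+2,\qquad\vartheta=\frac{\ell z_*^2}{2(\gamma-\ell z_*)}. \tag{S-4}
$$
Since $2\zeta<\sinh(2\zeta-2)$, we have $\ell z_*<L(z_*)<z_*$. Hence $0<\ell<1$, $\gamma-\ell z_*>2$ and $\vartheta>0$. Also
$$\mu=L(z_*)-\frac{2\ell z_*}{\gamma-\ell z_*}>0,$$
so all five model parameters are positive.

The Jacobian at $O$ is block diagonal in $(P,q)$ and $(r,S,z)$. With $B=1+A'(2)>1$, the blocks at the degenerate point are
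$$
\begin{bmatrix}-2&2\\-2&2\end{bmatrix},\qquad
J=\begin{bmatrix}0&-2B&2(1-\ell)\\8&-4B&0\\8\vartheta&0&-4\vartheta(1-\ell)\end{bmatrix}.
$$
The first block is nilpotent. The characteristic polynomial of $J$ is
$$
s\Big(s^2+4\big[B+\vartheta(1-\ell)\big]s+16\big[B+\vartheta(1-\ell)(B-1)\big]\Big).
$$
So $J$ has a simple zero eigenvalue and two eigenvalues with negative real part. Its right and left null vectors are
$$
\mathbf e=\Big(1,\frac2B,\frac2{1-\ell}\Big),\qquad \mathbf l=\Big(2,-1,\frac1\vartheta\Big),
$$
and $\mathbf l\cdot\mathbf e>0$.

For nearby parameters, let $T_0$ and $\Delta_0$ be the trace and determinant of the first block, and let $\omega$ be the small eigenvalue of $J$. Then
$$
T_0=\gamma-L(z_*)-A_0,\qquad\Delta_0=A_0(2-A_0-T_0).
$$
These do not involve $\vartheta$, and $(A_0,\gamma)\mapsto(T_0,\Delta_0)$ is locally invertible. At $A_0=2$ and general $\vartheta$, the last entry of $J$ is $-8\vartheta/z_*-2\ell z_*$. This gives $\partial_\vartheta\det J=64B(\gamma-\ell z_*)/z_*\ne0$ at the degenerate point. Therefore $\nu=(T_0,\Delta_0,\omega)$ is a system of local coordinates for the three free parameters.

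### Reduction to the center manifold

Take a three-dimensional center manifold, of high finite smoothness jointly with the parameters, and symmetric under $(P,q)\mapsto(-P,-q)$. Use the coordinates $x_1=P$, $x_2=rq-A(S)P$, and the component $x_3$ of $(r,S,z)-(r_*,2,z_*)$ along the eigenvector $\mathbf e(\nu)$ that continues $\mathbf e$. On the manifold,
$$(r,S,z)=(r_*,2,z_*)+x_3\,\mathbf e(\nu)+O(|x|^2).$$

Differentiating the first equation of (S-2) gives the exact identity
$$
\ddot P=(\gamma-L-A)\dot P-\Delta P+\dot rq-A'\dot SP,\qquad \Delta=r^2-A(S)(\gamma-L(z)).
$$
At the degenerate point, the derivative of $\Delta$ along $\mathbf e$ is
$$
a_1=4-\frac{4(B-1)}B+\frac{4\ell}{1-\ell}=\frac4B+\frac{4\ell}{1-\ell}>0.
$$
When $x_2=0$, we have $q=P$ to leading order. The terms of $(\dot r,\dot S,\dot z)$ that involve $(P,q)$ then equal $(\gamma,0,2(\theta+1)\gamma)\,x_1^2$. Their component along $\mathbf e$ is $a_2x_1^2$, where
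$$
a_2=\frac{2\gamma+2(\theta+1)\gamma/\vartheta}{\mathbf l\cdot\mathbf e}>0 .
$$
The reduced system is therefore
$$
\begin{aligned}
\dot x_1&=x_2,\\
\dot x_2&=-\Delta_0x_1+T_0x_2-a_1x_1x_3+O\big(|x_2x_3|+|x_1x_3|(|\nu|+|x_3|)+(|x_1|+|x_2|)^3\big),\\
\dot x_3&=\omega x_3+a_2x_1^2+O\big(|x_1x_2|+x_2^2+x_3^2+(|\nu|+|x_3|)x_1^2+x_1^4\big).
\end{aligned}
$$

### Rescaling

Choose $\nu=(-\epsilon\beta_1,-\epsilon^2,-\epsilon\beta_2)$, use the time $\epsilon t$, and put
$$
x_1=\frac{\epsilon^{3/2}X}{\sqrt{a_1a_2}},\qquad x_2=\frac{\epsilon^{5/2}Y}{\sqrt{a_1a_2}},\qquad x_3=\frac{\epsilon^2Z}{a_1}.
$$
The explicit terms give exactly (S-1). By Taylor's theorem, the remainders are $O(\epsilon)$ in $C^1$ on bounded sets. Hence for small $\epsilon>0$ the center manifold carries a Lorenz attractor $\mathcal A$ containing $O$. It persists when all five parameters are varied slightly.

The set $\mathcal A$ is close to $O$, so it is admissible. The two directions normal to the center manifold contract at a rate of order one, while the tangential rates on $\mathcal A$ are $O(\epsilon)$. Thus $\mathcal A$ is attracting in $\mathbb R^5$, and adding the strong stable bundle to $E^s$ makes it pseudohyperbolic there. ∎

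## S-II From the ODE to the Algorithm

Differentiating $\Gamma$ along (2) gives
$$
\dot\Gamma=Q\Gamma+\Gamma Q^\top+\tau^2b\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad Q=\begin{bmatrix}-\tilde\tau\lambda H'(S)&\tilde\tau\tilde g\\-\tau\tilde g&\tau h\end{bmatrix}. \tag{S-5}
$$
Since $b\ge0$, admissible states remain admissible.

In this section we assume that $\mathbb E\,cc^\top=\Lambda I_d$ and that $c$ has a bounded density relative to $\mathcal N(0,\Lambda I_d)$. Let $D=2d+3$. At any point with $P=q=r=0$, the Jacobian of (2) is diagonal, because $g$ is odd in $q$, $\tilde g$ is odd in $r$, and $h,b$ are even in each.

**Proposition 1.** *Assume the following.*

*(C.1) The orbit of $(0,0,0,1,1)$ converges to a fixed point $E=(0,0,0,1,z_\flat)$ with $z_\flat>0$. In the Jacobian at $E$, the $S$ and $z$ entries are negative, and the $r$ entry is larger than the $P$ entries (which vanish) and the $q$ entries.*

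*(C.2) All points near $E$ with $P=q=0$ and $r>0$ lie in the basin of an attracting set $\mathcal B$ of admissible states.*

*(C.3) There is an attracting set $\mathcal A\subset\mathcal B$ such that the chain recurrent points of $\mathcal B\setminus\mathcal A$ are finitely many hyperbolic fixed points, none of them a sink.*

*Then training settles on $\mathcal A$. If $\mathcal A$ is pseudohyperbolic, training is unpredictable.*

### The algorithm as a composition of random maps

At each step, apply Gram–Schmidt to $(U,v_k,w_k)$ and complete the result to an orthonormal basis. The coordinates of $v_k$ and $w_k$ are smooth functions of the admissible state $M_k$. By rotation invariance, the new noise vectors are standard Gaussian in this basis and independent of the past.

The next state depends only on $M_k$, the latent variables, the first $d+2$ coordinates of the noise vectors, and
$$|a_\perp|^2/n,\qquad |\tilde a_\perp|^2/n,\qquad a_\perp^\top\tilde a_\perp/n,$$
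where $\perp$ denotes the remaining coordinates. Since $f$ is a polynomial, expanding the inner products in (1) gives a finite sum
$$
M_{k+1}=M_k+\frac1n\sum_iY_i(M_k)\,\xi_{i,k}. \tag{S-6}
$$
The $Y_i$ are smooth vector fields that do not depend on $n$. The $\xi_{i,k}$ are monomials in $1/n$ and the random variables just listed. They are i.i.d. in $k$, independent of $M_0$, and satisfy $\mathbb P(|\xi_{i,k}|>x)\le Ce^{-x^c}$ uniformly in $n$. Gaussian integration by parts shows that $\sum_iY_i\,\mathbb E\xi_{i,k}$ is the field (2) up to $O(1/n)$. In particular, the perpendicular part of the increment of $w$ contributes $\tau^2b$.

We multiply the $Y_i$ by a smooth cutoff with compact support in the admissible states. We take it equal to one near the orbit in (C.1), the orbits in (C.2), a trapping neighborhood of $\mathcal B$, and their mirror images. This is possible by (S-5). The proof below shows that the modified chain stays in this region with probability tending to one, so it then coincides with the algorithm. For the rest of this section, $\varphi_t$ is the modified flow.

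**Lemma 1.** *For each $\epsilon>0$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-n^c}$. The first $n$ maps (S-6) are diffeomorphisms of $\mathbb R^D$, and for each $k\le n$ the composition of the first $k$ is within $n^{-1/2+\epsilon}$ of $\varphi_{k/n}$ in $C^1$.*

*Proof.* Let $Z_{i,k}=\sum_{j<k}(\xi_{i,j}-\mathbb E\xi_{i,j})$. Truncate at a small power of $n$ and apply Hoeffding's inequality. With the stated probability,
$$\max_{i,\,k\le n}|Z_{i,k}|\le n^{(1+\epsilon)/2},\qquad \sum_{i,\,k<n}\xi_{i,k}^2\le Cn.$$
Each step is then the identity plus a map with Lipschitz constant $O(n^{-1/2})$, so it is a diffeomorphism. Also, every orbit $(x_j)_{j\le n}$ has total length at most $C$. Summation by parts gives
$$
\frac1n\Big|\sum_{j<k}Y_i(x_j)(\xi_{i,j}-\mathbb E\xi_{i,j})\Big|\le\frac Cn\max_j|Z_{i,j}|\Big(1+\sum_j|x_{j+1}-x_j|\Big)\le Cn^{(\epsilon-1)/2},
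$$
uniformly in $x_0$. Gronwall's inequality yields the $C^0$ bound.

The derivative $\partial x_j/\partial x_0$ is bounded by $\exp(Cn^{-1}\sum|\xi_{i,k}|)\le C$. Together with $x_j$, it satisfies a recursion of the same form (S-6). The same argument yields the $C^1$ bound. ∎

### A volume estimate

**Lemma 2.** *Let $\mathcal K$ be a pseudohyperbolic set, or a hyperbolic fixed point that is not a sink. There are $\delta,c,C>0$ such that, for all maps $G_1,G_2,\dots$ within $\delta$ of $\varphi_1$ in $C^1$ and all $x_0,\dots,x_T\in\mathcal K$,*
$$
\operatorname{Leb}\{x:\ |G_j\circ\dots\circ G_1(x)-x_j|\le\delta\ \text{ for }0\le j\le T\}\le Ce^{-cT}.
$$

*Proof.* For a fixed point, let $E^{cu}$ be its unstable space. Consider the cones $\{|\mathbf v^s|\le|\mathbf v^{cu}|\}$ over $\mathcal K$. Choose an integer $s$ so large that $D\varphi_s$ halves their width and multiplies volume by at least $4$ on every plane of dimension $\dim E^{cu}$ inside them.

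Suppose the set in the lemma is nonempty. Then $x_{j+s}$ is $O(\delta)$-close to $\varphi_s(x_j)$. For small $\delta$, any matrix $O(\delta)$-close to $D\varphi_s(x_j)$ is invertible, sends the cone at $x_j$ into the cone at $x_{j+s}$, and multiplies those volumes by at least $2$. This applies to the derivative of $G_{j+s}\circ\dots\circ G_{j+1}$ on the $\delta$-ball about $x_j$, and to its averages along segments in that ball.

Slice the set by planes parallel to $E^{cu}(x_0)$. For two distinct points in one slice, the difference of their images stays in the cones and is nonzero at all multiples of $s$. Let $i=\lfloor T/s\rfloor$. The image at time $is$, projected onto $E^{cu}(x_{is})$ along $E^s(x_{is})$, is therefore an injective function on the slice. It has bounded range and Jacobian at least $c\,2^i$. By the area formula, the slice has volume at most $C2^{-i}$. Fubini's theorem completes the proof. ∎

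### Proof of Proposition 1

Let $G_j$ be the map given by the $j$-th block of $n$ steps, and let $X_j=M_{jn}$. We condition on a noise sequence for which Lemma 1 holds in each of the first $\exp(n^c)$ blocks, with $\epsilon$ chosen below. After decreasing $c$, such sequences have probability tending to one. Only $X_0$ remains random.

The pair $(P_0,q_0)$ is Gaussian with covariance $I/n$, and $n\Gamma_0$ is an independent $2\times2$ Wishart matrix with $n-d$ degrees of freedom. Hence $X_0$ has density at most $Cn^{D/2}$. The Jacobian determinants of the $G_j$ are bounded below, so
$$
X_j\text{ has density at most }C^{j+1}n^{D/2}. \tag{S-7}
$$

*Step 1: leaving $E$.* Choose $0<\sigma_1<\sigma_2$ strictly between the $r$ entry of the Jacobian at $E$ and all its other entries. Put
$$
\varsigma=\frac{\sigma_2-\sigma_1}{2(\sigma_1+\sigma_2)},\qquad\epsilon=\frac\varsigma D,\qquad j_n=\Big\lceil\frac{\log n}{\sigma_1+\sigma_2}\Big\rceil .
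$$
With probability tending to one, $X_0$ is within $n^{-1/2+\epsilon}$ of $(0,0,0,1,1)$. It then enters a cube of small half-width $\delta$ about $E$ after a bounded number of blocks.

Compare two such initial states that differ only in $r$. Up to entry, the derivative of the composed map is within $o(1)$ of a fixed invertible diagonal matrix. Inside the cube, $DG_j$ is close to the diagonal matrix $D\varphi_1(E)$. As long as both orbits remain in the cube, the $r$ coordinate therefore dominates their difference and grows by at least $e^{\sigma_2}$ per block.

It follows that, with the other initial coordinates fixed, the values of $r_0$ for which the orbit stays in the cube until time $j_n$ form a set of diameter at most $Cn^{-1/2-\varsigma}$. The probability of staying is at most
$$
Cn^{D/2}\,n^{(D-1)(\epsilon-1/2)}\,n^{-1/2-\varsigma}+o(1)=o(1).
$$

The subspace $P=q=0$ is invariant under $\varphi_1$. Hence, in the cube, the $(P,q)$ part of $X_j$ satisfies
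$$|(P,q)_{j+1}|\le e^{\sigma_1}|(P,q)_j|+n^{-1/2+\epsilon}.$$
It is thus $O(n^{\epsilon-\varsigma})=o(1)$ at the exit. The $S$ and $z$ coordinates contract up to errors $O(\delta^2)+o(1)$, so the exit occurs through $r$. The exit point is within $o(1)$ of the compact set
$$\{P=q=0,\ \ \delta\le|r|\le C\delta,\ \ |S-1|\le\delta,\ \ |z-z_\flat|\le\delta\}.$$
By (C.2), after a bounded number of further blocks the orbit enters a compact trapping neighborhood of $\mathcal B$ or of $\mathcal B'$, and stays there. By symmetry, assume the former.

*Step 2: passing the saddles.* Fix small neighborhoods of $\mathcal A$ and of the fixed points in (C.3). A point that is not chain recurrent has a neighborhood that no sufficiently accurate pseudo-orbit visits twice. By compactness, $(X_j)$ spends only a bounded number of blocks outside the chosen neighborhoods. In particular, it makes a bounded number of visits to the fixed points.

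By (S-7) and Lemma 2, a visit starting at time $j$ lasts more than $C_1(j+\log n)$ blocks with probability at most $e^{-j}/n$, if $C_1$ is large. We sum this bound over $j$. With probability tending to one, the orbit reaches the chosen neighborhood of $\mathcal A$ within $O(\log n)$ blocks.

Since $\mathcal A$ is attracting and the errors tend to zero, the orbit is within $o(1)$ of $\mathcal A$ after $\log n$ further blocks, and it remains so. Lemma 1 covers the steps inside each block. Thus training settles on $\mathcal A$.

*Step 3: unpredictability.* By (S-7), the density of $M_{k_0}$ is at most $n^C$. Given a deterministic sequence $(m_k)$, take the nearest points of $\mathcal A\cup\mathcal A'$ at block times and apply Lemma 2. On the event of Step 2, the probability of staying within $\delta/3$ of the sequence for $T_n$ blocks is at most $Cn^Ce^{-cT_n}$. For $T_n\ge C'\log n$ with $C'$ large, a union bound over $e^{cT_n/2}$ sequences tends to zero. ∎

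## S-III Proof of Theorem 2

We need to connect $E$ to $O$ inside the subspace $P=q=0$. We begin with a planar lemma.

**Lemma 3.** *Let $A(S)=K\tanh(S-1)$ with $K>0$. Let $p$ be a smooth function with $p'>0$, let $S_1>1$, and put $R=S_1A(S_1)$. For the system*
$$\dot r=(p(S_1)-p(S))\,r,\qquad\dot S=2(r^2-SA(S)),$$
*the fixed point $(\sqrt R,S_1)$ is linearly stable and attracts all of $\{r>0,\,S>0\}$.*

*Proof.* The Jacobian has negative trace and positive determinant. The function
$$r^2-R\log r^2+\int_{S_1}^S\big(p(s)-p(S_1)\big)\,ds$$
has time derivative $-2(p(S)-p(S_1))(SA(S)-R)$, which is negative for $S\ne S_1$. Since $\dot S>0$ for $0<S<1$, orbits stay in compact subsets of the quadrant. LaSalle's principle applies. ∎

**Lemma 4.** *Let $\zeta$ be large, and let $(A_0,\gamma,\vartheta)$ be sufficiently close to (S-4), with $\omega<0$. Then (C.1) holds, and every orbit that starts near $E$ with $P=q=0$ and $r>0$ converges to $O$.*

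*Proof.* We use the variables of (S-2). Asymptotic notation refers to $\zeta\to\infty$, and constants do not depend on $\zeta$. We derive the estimates at the degenerate point. For each fixed $\zeta$ they remain valid, with slightly changed constants, at nearby parameters.

*Step 1: the scales.* By (S-3), $\alpha\asymp\zeta^{-1/2}$ and $\kappa\asymp z_*\asymp\zeta^{1/2}$. The function $A$ does not depend on $\zeta$. Both $\ell=(\kappa/\alpha)\operatorname{sech}^2(\zeta-1)$ and $\vartheta=O(\ell z_*)$ are exponentially small, and
$$2\ell\le L(z_*)-\mu\le3\ell.$$
Define $z_\flat\in(\alpha,z_*)$ by $L(z_\flat)=\mu$. For $x\ge0$ we have $e^{-2x}\le1-\tanh x\le2e^{-2x}$ and $\operatorname{sech}^2x\le2(1-\tanh x)$. These give
$$e^{2(z_*-z_\flat)/\alpha}\le2+12/\alpha.$$
As $|(\log L')'|\le2/\alpha$, we get $\ell\le L'\le(2+12/\alpha)\ell$ on $[z_\flat,z_*]$. Consequently
$$
\alpha/7\le z_*-z_\flat=o(1).
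$$
On $I=[z_\flat-\alpha,z_*]$, the functions $L-\mu$, $L'$ and $L''$ are exponentially small, and $z-L(z)=4+o(1)$.

On the line $P=q=r=0$, $S=1$, every orbit with $z>0$ converges to $z_\flat$. The $S$ and $z$ entries of the Jacobian at $E$ are negative. The $q$ entry is $\gamma-\mu=2+o(1)$, and the $r$ entry is $z_\flat-\mu-1=3+o(1)$. This proves (C.1).

*Step 2: the slow equation.* For frozen $z\in I$, Lemma 3 applies to $(r,S)$ with $p(S)=S+A(S)$. Its fixed point $(\sqrt{R(z)},S(z))$ equals $(2,2)+o(1)$ and has bounded first and second derivatives in $z$. Put
$$\psi(z)=z(\mu-L(z))+\vartheta R(z).$$
Then $\psi(z_*)=0$ and $\psi'=o(1)$ on $I$. Expanding the determinant gives $\det J=8r_*^2B\,\psi'(z_*)$, so $\omega<0$ implies $\psi'(z_*)<0$. On $I$,
$$
(\psi/z)''=-L''+\vartheta(R/z)''\ge\ell/\alpha-O(\ell)>0 .
$$
By convexity,
$$
0<\psi(z)\le o(1)\,(z_*-z)\qquad\text{for }z\in I\setminus\{z_*\}. \tag{S-8}
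$$

*Step 3: the transient.* Let $e$ be the distance from $(r,S)$ to $(\sqrt{R(z)},S(z))$. We measure it in a fixed Euclidean norm for which the planar linearization at $(2,2)$ is strictly contracting. Fix a small constant $e_0$.

Start sufficiently near $E$, with $r>0$. While $r$ is below a small absolute constant, $S$ stays near $1$ and $\dot r\ge r$. After that, Lemma 3 and continuous dependence bring $e$ below $e_0$ in bounded time. Up to this moment, $\int r^2dt\le C$.

These statements hold as long as $z\in I$. But $\dot z>0$ for $z<z_\flat$, and $\dot z\le2\vartheta r^2$ for $z\ge z_\flat$. So $z$ does stay in $I$, and $z_*-z\ge\alpha/8$ at the end of the transient.

*Step 4: convergence.* While $e\le e_0$ and $z\in I$, we have $|\dot z-2\psi|\le C\vartheta e$ and $\dot e\le-2ce+C|\dot z|$. Hence $\dot e\le-ce+C\psi$. At the end of the transient the orbit lies in the region
$$
z\in I,\qquad e\le e_0,\qquad\sqrt\vartheta\,e\le z_*-z .
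$$
This region is forward invariant. Indeed, $\dot z>0$ at the left end of $I$, and $\dot e<0$ when $e=e_0$. When $\sqrt\vartheta\,e=z_*-z>0$, (S-8) gives
$$
\tfrac{d}{dt}\big(z_*-z-\sqrt\vartheta\,e\big)\ge(c-o(1))(z_*-z)>0 .
$$
Inside the region,
$$
\tfrac{d}{dt}\big(z_*-z+\sqrt\vartheta\,e\big)\le-\psi(z)-\tfrac c2\sqrt\vartheta\,e .
$$
Therefore $z\to z_*$ and $e\to0$, so the orbit converges to $O$. ∎

*Proof of Theorem 2.* Fix a large $\zeta$, and then a small $\epsilon$ in Section S-I. Since $O\in\mathcal A$, Lemma 4 gives (C.1) and (C.2) with $\mathcal B=\mathcal A$. Condition (C.3) is vacuous.

These conditions are open in all five parameters. Within $P=q=0$, the point $E$ is a hyperbolic saddle with local stable manifold $r=0$. What we need for (C.2) is that its unstable branch with $r>0$ lies in the basin of the sink $O$, and this persists. Proposition 1 now applies. Finally, $\tilde\tau/\tau=\alpha\to0$ as $\zeta\to\infty$. ∎

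## S-IV Proof of Theorem 3

### A sphere of fixed points

**Lemma 5.** *For the parameters of Theorem 3 and every $d\ge2$, the ODE of Example 1 has the following properties, both with and without the term $\tau^2b$.*

*(i) Condition (C.1) holds. Points near $E$ with $P=q=0$ and $r>0$ converge to a hyperbolic saddle $O$, which is a sink within $P=q=0$.*

*(ii) There is a normally attracting sphere of fixed points*
$$\mathbb S=\{(p_*u,\rho_*u,r_*,S_*,z_*):|u|=1\},$$
*with $\rho_*,r_*>0$ and $S_*>1$. It attracts every point other than $O$ of the unstable manifold $W^u(O)$.*

*With the noise term, $W^u(O)\cup\mathbb S$ is admissible. Without it, $\rho_*^2=z_*$.*

*Proof.* First take $d=1$ and delete the noise term. In the original variables and the time $\tau\tilde\Lambda t$,
$$
\begin{aligned}
\dot P&=\alpha(qr-\kappa H'(S)P),\qquad \dot S=2\alpha(r^2-\kappa H'(S)S),\\
\dot r&=\alpha(z-\kappa H'(S))r+\gamma Pq-(S+\kappa H'(z))r,\\
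\dot q&=(\gamma-\kappa H'(z))q-rP,\qquad \dot z=2(\gamma q^2-r^2-\kappa H'(z)z).
\end{aligned}
$$
At $E=(0,0,0,1,1)$, the $r$ entry is $\alpha-1$ and the $q$ entry is $\gamma$. So (C.1) holds for large $\alpha$.

As $\alpha\to\infty$, the variables $(P,r,S)$ are fast. By Lemma 3, for $0<z<\kappa$ and $r>0$ they converge to the linearly stable point
$$S(z)=1+\operatorname{artanh}(z/\kappa),\qquad r=\sqrt{zS(z)},\qquad P=qr/z.$$
The slow system is
$$
\dot q=(\gamma-s(z))q,\qquad\dot z=2(\gamma q^2-s(z)z),\qquad s(z)=S(z)+\kappa H'(z).
$$
On $(0,\kappa)$, the function $s$ increases from $1-\kappa\tanh1<0$ to $\infty$. Define $z_1,z_2$ by $s(z_1)=0$ and $s(z_2)=\gamma$. The point $(0,z_1)$ is a saddle that attracts the segment $q=0$. The points $(\pm\sqrt{z_2},z_2)$ are linearly stable. The quantity $(z-q^2)/q^2$ decays like $e^{-2\gamma t}$, so the unstable branches of the saddle converge to these two sinks.

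In the limit $\alpha\to\infty$, the unstable branch of $E$ inside $P=q=0$ lands on the slow manifold at $q=0$, $z=1<\kappa$. By persistence, all these connections hold for large $\alpha$. The sinks, with $q^2=z$, are exact fixed points for every $\alpha$.

For general $d$, the ODE is equivariant under simultaneous orthogonal transformations of $P$ and $q$. The sinks generate $\mathbb S$, and the unstable branches generate $W^u(O)$. At a point of $\mathbb S$, the Jacobian consists of the $d=1$ Jacobian and $d-1$ copies of
$$\begin{bmatrix}-\alpha\kappa H'(S)&\alpha r\\-r&\gamma-\kappa H'(z)\end{bmatrix}.$$
This block has a zero eigenvalue, tangent to $\mathbb S$. Its trace is $S(z_2)-\alpha z_2$, which is negative for large $\alpha$. This proves (i) and (ii) without noise.

In the present time scale the noise term is $O(\tau)$, and it respects all the symmetries. So (i) and (ii) persist for small $\tau$. The thresholds on $\alpha$ and $\tau$ do not depend on $d$.

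It remains to check admissibility. Consider a fixed point with $\Gamma\succeq0$, $\tilde g\ne0$ and $b>0$. If $\Gamma x=0$ for some $x\ne0$, then (S-5) gives first $x_2=0$ and then $\Gamma Q^\top x=0$. Thus $\Gamma=0$, which contradicts (S-5). So any such point is admissible. We apply this to $O$, which is a limit of admissible states. Then $W^u(O)$ is admissible by forward invariance, and the same argument applies to $\mathbb S$. ∎

Under any sufficiently small perturbation that preserves the two sign symmetries, (i) persists, and $\mathbb S$ continues to an attracting invariant sphere that attracts $W^u(O)\setminus\{O\}$. Then $\mathcal B=W^u(O)\cup\mathbb S$ is an attracting set. Its chain recurrent points are $O$ and those in $\mathbb S$. With the noise term, (C.1) and (C.2) hold. It remains to prescribe the flow on the sphere.

### The drift along the sphere

We use $u=q/|q|$ as the coordinate on $\mathbb S$, and write $\nabla$ for the gradient on the unit sphere.

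**Lemma 6.** *Let $W_1,W_2,W_3$ be even polynomials of degree at most $N-2$, where $N\ge6$ is even. Let $F=x^2/2+\delta x^N$ with $\delta>0$ small. There is a family of latent laws, with covariance $\Lambda I_d$ and relative density $1+O(\epsilon)$, for which the flow on the invariant sphere is*
$$
\dot u=c_0\epsilon^2\big(\nabla W_1+W_3\nabla W_2+O(\epsilon)\big),\qquad c_0>0 .
$$
*For the same laws, the flow on the invariant sphere of the ODE without $\tau^2b$ is $\dot u=c_0'\epsilon(\nabla W_2+O(\epsilon))$, with $c_0'\ne0$. The error bounds hold in any prescribed $C^m$ norm.*

*Proof.* For Gaussian $c$ and small $\delta$, the ODE is still equivariant, so $\mathbb S$ is still a sphere of fixed points. Let $\rho_*,z_*$ denote its coordinates with the noise term present. Write
$$q=\rho u,\qquad P=pu+\pi\ \text{ with }\pi\perp u,\qquad x=(p,\rho,r,S,z).$$

*The perturbation.* Let $W_4$ be an even polynomial of degree at most $N-2$, to be chosen. We change the moment $\mathbb E(c^\top q)^j$ by the following amounts:
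$$
\begin{aligned}
j&=N-2:&&\epsilon\,\rho^{N-2}W_2(u)\,\rho_*^2\Big/\Big(\tbinom N2\eta z_*\Big),\\
j&=N:&&\rho^N\big(\epsilon^2W_1(u)-\epsilon W_2(u)\big),\\
j&=2N-2:&&\epsilon\,\rho^{2N-2}W_4(u).
\end{aligned}
$$
Each is a homogeneous polynomial of degree $j$ in $q$. All other moments of order at most $2N-2$, including the total mass, are unchanged. Moments are linearly independent functionals on $C_c^\infty(\mathbb R^d)$. So these changes are realized by a relative density $1+\epsilon\phi_1+\epsilon^2\phi_2$ with $\phi_1,\phi_2\in C_c^\infty$.

We have $g=\nabla_q\mathbb EF(\xi)$, and the change in $\mathbb EF(\xi)$ is
$$
\delta\big[\epsilon\,\chi(x)W_2(u)+\epsilon^2\rho^NW_1(u)\big],\qquad\chi=\rho^{N-2}\big(\rho_*^2z/z_*-\rho^2\big).
$$
The component of $g$ orthogonal to $u$ is therefore
$$
g_\perp=\frac\delta\rho\big[\epsilon\,\chi\nabla W_2+\epsilon^2\rho^N\nabla W_1\big]. \tag{S-9}
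$$
The polynomial $W_4$ enters the ODE only through $b$.

*The equations.* Let $\Pi$ be the projection orthogonal to $u$. Projecting (2) gives
$$
\begin{aligned}
\rho\dot u&=\tau(g_\perp-\tilde g\pi),\\
\Pi\dot\pi&=-\sigma\pi-\tau(p/\rho)g_\perp,\qquad\sigma=\tilde\tau\lambda H'(S)-\tau\tilde gp/\rho,\\
\dot x&=V_0(x)+\epsilon\big[W_2(u)V_1(x)+W_4(u)V_2(x)\big]+O(\epsilon^2+|\pi|^2).
\end{aligned}
$$
Here $V_0$ is the unperturbed field for $d=1$, the field $V_1$ is smooth, and $V_2=\tau^2\eta\delta^2N^2\rho^{2N-2}\,\partial_z$. By normal attraction, $\sigma>0$ and $DV_0$ is invertible at the fixed point $x_*$.

The perturbed sphere is a graph over $u$, of any prescribed finite smoothness in $(u,\epsilon)$, with $x-x_*=O(\epsilon)$ and $\pi=O(\epsilon)$. On it $\dot u=O(\epsilon)$, so $\dot x$ and $\dot\pi$ are $O(\epsilon^2)$. The last equation gives
$$x-x_*=-\epsilon\,DV_0^{-1}\big[W_2V_1+W_4V_2\big]+O(\epsilon^2).$$
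Since $\chi(x_*)=0$, it follows that
$$
\chi=\epsilon\rho_*^N(c_1W_2+c_2W_4)+O(\epsilon^2),\qquad c_i=-\rho_*^{-N}\,d\chi\big(DV_0^{-1}V_i\big).
$$
Hence $g_\perp=O(\epsilon^2)$. The second equation then gives $\pi=O(\epsilon^2)$, and so $\pi=-\tau pg_\perp/(\rho\sigma)+O(\epsilon^3)$. Substituting into the first equation,
$$
\rho\dot u=\frac{\tau\tilde\tau\lambda H'(S_*)}{\sigma}\,g_\perp+O(\epsilon^3).
$$
By (S-9), this is the claimed formula with $c_1W_2+c_2W_4$ in place of $W_3$. If $c_2\ne0$, we take $W_4=(W_3-c_1W_2)/c_2$.

*The coefficient $c_2$ does not vanish.* At $x_*$, the form $d\chi$ is a nonzero multiple of $d(\rho^2/z)$. So we must show that $\rho^2/z$ has nonzero derivative along $DV_0^{-1}\partial_z$. By continuity it suffices to do this at $\delta=0$, where we may use (S-2).

The vector $DV_0^{-1}\partial_z$ is a nonzero tangent to the curve on which the first four components of (S-2) vanish. For $q,r\ne0$, this curve is
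$$
S=\gamma-L(z),\qquad r^2=SA(S),\qquad P=rq/A(S),\qquad\gamma q^2=A(S)\big(\gamma+A(S)-z\big).
$$
It is parametrized by $z$. Both factors in the expression for $\gamma q^2$ are positive and have negative derivative in $z$. So $q^2/z$ has negative derivative along the curve, and $c_2\ne0$.

*The noiseless ODE.* At $\delta=0$, the noiseless sphere has $\rho^2/z=1$, while $\rho_*^2/z_*<1$ by admissibility. Hence $\chi\ne0$ on the noiseless sphere for small $\delta$. In that case (S-9) is of order $\epsilon$, and the same elimination of $\pi$ gives $\dot u=c_0'\epsilon\nabla W_2+O(\epsilon^2)$. ∎

### Realizing a given diffeomorphism

Let $\mathcal N$ be the mapping torus of $\Psi$. It has an angle function $\phi:\mathcal N\to\mathbb R/2\pi\mathbb Z$ and a vector field $X$ with $d\phi(X)=1$, whose return map to $\{\phi=0\}$ is $\Psi$. Choose a metric in which $X$ has unit length and is orthogonal to the level sets of $\phi$. Then $X$ is the gradient of $\phi$.

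Scaling the metric by a small constant changes this gradient only by a constant factor. By Nash's theorem [24], the scaled manifold embeds smoothly and isometrically in a small ball of some $\mathbb R^j$, with $j\ge2$. The map
$$x\mapsto j^{-1/2}\big(\cos\sqrt j\,x_i,\ \sin\sqrt j\,x_i\big)_{i\le j}$$
embeds that ball isometrically in an open hemisphere of the unit sphere of $\mathbb R^d$, where $d=2j$. We regard $\mathcal N$ as a submanifold of this sphere. Its codimension is at least two.

Let $\varrho$ be the squared distance to $\mathcal N\cup-\mathcal N$. Extend $\phi$ evenly to a thin tube $\{\varrho\le2\varrho_0\}$, by making it constant along normal geodesics.

We choose a smooth even function $W_0$ that equals $-\varrho$ on the tube and has only nondegenerate critical points outside it, none of them a local maximum. To see that it exists, pass to projective space, where the complement of the open tube is a compact connected manifold with nonempty boundary. Such a manifold has a Morse function that is maximal on the boundary and has no interior local maximum [25, Theorem 8.1].

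Let $\psi_0$ be a smooth function of $\varrho$, equal to $1$ for $\varrho\le\varrho_0$ and to $0$ for $\varrho\ge2\varrho_0$. For large $K$, put
$$
W_1=KW_0+\tfrac12\psi_0\sin2\phi,\qquad W_2=\psi_0\cos\phi,\qquad W_3=-2\psi_0\sin\phi .
$$
The identity
$$
d\big(\tfrac12\sin2\phi\big)-2\sin\phi\;d(\cos\phi)=d\phi
$$
shows that, on $\{\varrho\le\varrho_0\}$,
$$\nabla W_1+W_3\nabla W_2=\nabla\phi-K\nabla\varrho.$$
This field is tangent to $\mathcal N$, where it is a positive constant multiple of $X$. Its normal contraction rate is $2K+O(1)$. So for large $K$, the manifolds $\pm\mathcal N$ persist in $C^m$ under small perturbations.

The function $W_0$ increases strictly along the field, except on $\pm\mathcal N$ and at its critical points:

* On the inner tube, this follows from $\nabla\phi\perp\nabla\varrho$.
* On $\{\varrho_0\le\varrho\le2\varrho_0\}$, it holds because $K$ is large.
* Outside the tube, the field equals $K\nabla W_0$.

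The chain recurrent set is therefore contained in the union of $\pm\mathcal N$ and finitely many hyperbolic fixed points, none of them a sink.

### Completing the proof

Approximate $W_1,W_2,W_3$ in $C^{m+2}$ by even polynomials, with $W_2$ a Morse function on the sphere. Choose an even $N\ge6$ exceeding their degrees by at least two. Apply Lemma 6, choosing first $\delta$ and then $\epsilon$ small.

After a constant change of time, the flow on the invariant sphere is as close as we like in $C^{m+1}$ to the field just constructed. Let $\mathcal A$ be the continuation of $\mathcal N\cup-\mathcal N$. It is attracting in the sphere, and hence in the full state space. On each component, $\phi$ increases strictly along orbits, and the return map to $\{\phi=0\}$ is $C^m$-close to $\Psi$. This proves (a).

By upper semicontinuity, the other chain recurrent points of the sphere lie near the original hyperbolic fixed points. They form an invariant set, so they are exactly the continuations of those points. Together with Lemma 5, this verifies (C.1)–(C.3), and training settles on $\mathcal A$ by Proposition 1. If $\Psi$ is Anosov, the flow on $\mathcal A$ is $C^1$-close to an Anosov flow and so is Anosov. Then $\mathcal A$ is pseudohyperbolic, with $E^{cu}$ spanned by the unstable and flow directions. This proves (b).

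Without the noise term, the flow on the sphere is, up to a constant factor, $C^1$-close to the gradient flow of the Morse function $W_2$. The chain recurrent set of $\mathcal B$ is then finite, so every orbit in its basin converges to a fixed point. Step 1 of the proof of Proposition 1, applied with $G_j=\varphi_1$ and no cutoff, shows that the random initial state lies in the basin of $\mathcal B\cup\mathcal B'$ with probability tending to one. This proves (c). ∎
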